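# Communication Limits of Decentralized Joint-Sparse Recovery: The Optimal Exponent and a Trade-off with Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much a network must communicate to recover jointly sparse vectors from fewer measurements than its nodes would need on their own. Each of $L$ nodes takes $m$ measurements of a $k$-sparse vector in $\mathbb R^n$ through a private Gaussian matrix. For subpolynomial sparsity, and noise of variance $\sigma^2$ that keeps a single node far from decoding, we show that the optimal total communication is $n^{o(1)}\max\{1,\,nL^{-m/(k+\sigma^2)}\}$ bits. The converse covers all interactive protocols. Without noise, one node can find the support by exhaustive search and announce it in about $k\log_2 n$ bits, so no such converse can hold. We prove that the barrier nevertheless persists for polynomial-time protocols. On a class of instances that are uniquely decodable at every node and easy for a fusion center, these protocols cannot use $o(n/k)$ bits unless the polynomial hierarchy collapses. For Gaussian matrices we give a corresponding reduction from single-node detection.

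## I. Introduction

Consider a network in which every node measures its own sparse vector through a sensing matrix that only it knows. The vectors share a support and have independent nonzero coefficients. This is the joint sparsity model JSM-2 of [2]. With Gaussian matrices and very sparse signals, the known efficient methods need on the order of $k\log(n/k)$ measurements at an isolated node. In contrast, $O(\log n)$ collaborating nodes can manage with about $k$ measurements each.

This gain is paid for in communication. The CB-DSBL algorithm of Khanna and Murthy [1] matches centralized sparse Bayesian learning in simulations by exchanging hyperparameter vectors of length $n$. Its bridge nodes reduce the number of messages, but not their length. Yet the support that the nodes want to share takes only $k\log_2 n$ bits to describe. We ask whether communication proportional to $n$ is a defect of existing algorithms or a cost of collaboration itself.

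### A. Related Work

When all data are pooled, thresholding the correlation energies recovers the support [2]. Ramesh, Murthy and Tyagi [3] showed that $O((1+k/m)^2\log n)$ noiseless nodes suffice for this. Decentralized schemes with short messages appear in [4], [5], without matching converses. For the sparse normal means model, Amiraz, Krauthgamer and Nadler [6] obtained sublinear communication by thresholding and voting. Our protocol adapts their idea.

The closest converses are those of Shamir [7] and Braverman et al. [8], which concern a parameter common to all nodes. The latter builds on the information complexity method of [9], [10]. Applied to JSM-2, this approach isolates one coordinate and reveals the others. That removes the interference among the active coordinates, and the resulting bound is vacuous at high SNR (see Proposition 1). Moreover, no purely information-theoretic bound can be large once a single node determines the support.

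Trade-offs between computation and communication are known for specially constructed functions under cryptographic assumptions [11]. There are also strong limits on compressing NP-hard instances [12]–[14]. We borrow the covering argument of Fortnow and Santhanam [12] and Drucker's link between compression and statistical zero knowledge [14]. Those works concern inputs that are hard as a whole. Here the pooled problem is easy, so a reduction from a hard instance cannot even write down valid inputs for all the nodes.

### B. Contributions

1. We determine the optimal communication exponent of Gaussian JSM-2 recovery (Theorems 1 and 2). When $k$ and the SNR are $L^{o(1)}$, a budget of $n^{\beta}$ bits with $\beta<1$ requires
$$m=(1-\beta+o(1))\,(k+\sigma^2)\,\frac{\log n}{\log L}$$
measurements per node, and this many suffice.
2. We prove that few measurements, polynomial running time and little communication cannot be had together in the worst case, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Theorem 3 and Table I). We know of no earlier communication lower bound for sparse recovery that is caused by running time alone.
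3. For Gaussian matrices at any noise level, we convert an efficient protocol with little communication into a single-node detector that makes one query to Statistical Difference (Theorem 4).

**Table I.** Noiseless recovery on the instances of Theorem 3, with $k=\lfloor n^\theta\rfloor$, $m=2k$ and $L=\Theta(\log n)$.

| Protocol | Running time | Total bits |
|---|---|---|
| One node searches exhaustively | $n^{O(k)}$ | $n^{\theta+o(1)}$ |
| Correlations are pooled | polynomial | $n^{1+o(1)}$ |
| Any protocol | polynomial | not $o(n^{1-\theta})$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ |

Section II describes the model and Section III gives the protocol. Section IV proves the unconditional converse, and Section V treats polynomial-time protocols. Section VI concludes. The longer proofs are in the Appendix.

*Notation:* Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. A quantity is *negligible* if it is $n^{-\omega(1)}$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It satisfies $H^2\le \mathrm{KL}/2$. If $H^2(P,Q)=h$, then
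$$1-e^{-rh}\le \mathrm{TV}(P^{\otimes r},Q^{\otimes r})\le\sqrt{2rh}.\tag{1}$$

## II. System and Communication Model

Node $j$ holds $(\Phi_j,y_j)$, where
$$y_j=\Phi_jx_j+w_j,\qquad 1\le j\le L.\tag{2}$$
The vectors $x_j\in\mathbb R^n$ have a common support $S$ of size $k$. Except in Section V-A, the entries of $\Phi_j\in\mathbb R^{m\times n}$ and the nonzero entries of $x_j$ are $\mathcal N(0,1)$, the noise is $w_j\sim\mathcal N(0,\sigma^2I)$, and all these variables are independent. Column $i$ of $\Phi_j$ is $\phi_{ji}$. The signal to interference-plus-noise ratio of one coordinate is
$$s=\frac{m}{k+\sigma^2}.$$
As in [1], the matrices are local data. This is essential, since nodes with commonly known matrices could simply exchange their measurements.

A *protocol* uses a broadcast channel, with public and private coins and any finite number of rounds. The public coins and the past messages determine who speaks next, and the speaker may stay silent. The output is a function of the transcript $\Pi$ and the public coins.

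The protocol has *cost* $B$ if, for each value of the public coins, at most $2^B$ transcripts can occur over all inputs. Any in-network algorithm that sends $B$ bits in total has cost at most $B$, whatever the topology. If silence is free and there are polynomially many time slots, $B$ transmitted bits give cost $O(B\log n)$.

Success probabilities are required for every $S$. After a public random permutation of the columns, this is equivalent to drawing $S$ uniformly.

The asymptotic results take $n\to\infty$ under the following conditions.

- **(C1)** $k/\log n\to\infty$, $L/\log n\to\infty$, and $s\ge s_0$ for a constant $s_0>0$.
- **(C2)** $s\log k=o(\log n)$, and $s\log L/\log n\to\alpha\in[0,\infty)$.
- **(C3)** $m\log(1+k/\sigma^2)=o(k\log n)$.

The first two imply $k=n^{o(1)}$, $s=o(\log n)$ and $(1+s)\log L=O(\log n)$. The third says that one node's measurements carry a vanishing fraction of the information in $S$. For example, all three hold when $k=\lceil\log^2n\rceil$, $m=2k$, $1\le k/\sigma^2\le n^{o(1)}$, and $L$ is a fixed positive power of $n$.

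## III. A Screening Protocol for JSM-2

Each node computes the scores $z_{ji}=\phi_{ji}^Ty_j/\|y_j\|$. A score is $\mathcal N(0,1)$ off the support and approximately $\mathcal N(0,1+s)$ on it. Since the coefficients are independent across nodes, every active index is unusually strong somewhere in a large network. The protocol lets that node nominate it.

> **Algorithm 1: Screening and voting.** The parameters are $\lambda$, $M$, $L_0$ and $p_*$.
>
> 1. For $j=1,\dots,L$, node $j$ appends to a public list every unlisted $i$ with $|z_{ji}|>\lambda$. Abort as soon as the list has more than $M$ entries.
> 2. Nodes $1,\dots,L_0$ broadcast the bit $\mathbf 1\{|z_{ji}|>1\}$ for each listed $i$.
> 3. Output the listed indices whose fraction of ones exceeds $p_*$.

**Theorem 1.** *Assume (C1) and (C2), with any $\sigma\ge0$. With suitable parameters, Algorithm 1 outputs $S$ with probability $1-o(1)$ at cost $n^{\max\{1-\alpha,0\}+o(1)}$.*

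*Proof:* See Appendix A. ∎

Computing the scores takes $O(mn)$ operations per node. If $m\ge k$, each node can then estimate its signal by least squares on $S$.

## IV. Communication Limits in the Presence of Noise

### A. From the Network to a Single Node

All our converses compare two experiments.

In the *reference experiment*, we draw a context $\omega$ that includes the public coins. Given $\omega$, we draw independent variables $Z_j^b$, one for each node $j\le L$ and each *slot* $b\le t$. The input of node $j$ is built from $\omega$, $Z_j^1,\dots,Z_j^t$ and private randomness. Let $P_\omega$ be the law of the transcript given $\omega$. Let $P_\omega^{j,b,z}$ be its law when $Z_j^b$ alone is overwritten by $z$, and put
$$h_j(\omega,b,z)=H^2\big(P_\omega,P_\omega^{j,b,z}\big).$$

In a *planted experiment*, we draw $\omega$ as before, together with an independent uniform slot $b$. We then draw a label $S$ and values $z_1,\dots,z_L$ from any joint law given $(\omega,b)$. The protocol is run with $Z_j^b$ overwritten by $z_j$ at every node.

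**Lemma 1.** *Consider a protocol of cost $B$.*

*(a) For a uniform slot $b$, $\ \sum_j\mathbb E\,h_j(\omega,b,Z_j^b)\le B/(2t)$.*

*(b) Suppose an event determined by $(\omega,b,S,\Pi)$ has probability at least $1/2$ in the planted experiment, and at most $1/10$ when $\Pi$ is replaced by a fresh draw from $P_\omega$. Then $\sum_j\mathbb E\,h_j(\omega,b,z_j)\ge1/40$.*

*Proof:* See Appendix B. ∎

Part (b) applies an inequality of Jayram [10] after conditioning on the planted *data*. Consequently $h_j$ involves the planted value of one node only. The other nodes' planted values are needed in the analysis, but they never have to be generated.

Let $\mathsf P_N$ be the law of one observation $(D,y)$ from (2) in dimension $N$, with a uniformly random support. Let $\mathsf Q_N$ be the law under which $D$ and $y$ have the same marginals but are independent.

**Lemma 2.** *Let $k\le N\le n/10$ and $\sigma\ge0$. Suppose a protocol of cost $B$ outputs an element of $S$ with probability at least $1/2$. Then some function $f(D,y)\in[0,1]$ satisfies*
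$$\mathbb E_{\mathsf P_N}f\ge\frac1{40L},\qquad \mathbb E_{\mathsf Q_N}f\le\frac{BN}{nL}.\tag{3}$$

*Proof:* Form $t=\lfloor n/N\rfloor$ disjoint blocks of $N$ columns. Let $\omega$ consist of the public coins and independent vectors $y_1,\dots,y_L$ with their marginal law, which does not depend on $S$. In the reference experiment the matrices are standard Gaussian and independent of $\omega$, and $Z_j^b$ is block $b$ of $\Phi_j$.

Define $f(D,y)$ as the average of $h_j(\omega,b,D)$ over uniform $j$ and $b$, the coins, and $(y_l)_{l\ne j}$, with $y_j=y$. Lemma 1(a) and $t\ge n/(2N)$ give the second inequality.

To plant, choose $S$ uniformly inside block $b$, and draw the blocks $z_j$ from their conditional law under (2) given $S$ and $y_j$. This is a valid instance of (2), so the output lies in block $b$ with probability at least $1/2$. For a fresh transcript this probability is at most $1/t\le1/10$. For each $j$, the pair $(z_j,y_j)$ has law $\mathsf P_N$ and is independent of $b$, the coins and $(y_l)_{l\neq j}$. Lemma 1(b) gives the first inequality. ∎

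### B. The Optimal Exponent

Lemma 2 produces a test whose power is small, but much larger than its false alarm probability. The next lemma limits all such tests.

**Lemma 3.** *Assume (C1)–(C3). Fix $\delta,\varepsilon\in(0,1)$ and let $N=\lfloor n^\delta\rfloor$. Uniformly over functions $f$ with values in $[0,1]$,*
$$\mathbb E_{\mathsf P_N}f\le4\big(\mathbb E_{\mathsf Q_N}f\big)^{\frac{1-\varepsilon}{1+s}}+n^{-\omega(1)}.\tag{4}$$

*Proof:* See Appendix C. ∎

**Theorem 2.** *Assume (C1)–(C3). Every protocol that outputs even one element of $S$ with probability at least $1/2$ has cost at least $n^{1-\alpha-o(1)}$. Hence the least cost $B^*$ of recovering $S$ with probability at least $1/2$ satisfies*
$$\lim_{n\to\infty}\frac{\log B^*}{\log n}=\max\{1-\alpha,0\}.$$

*Proof:* Since $L$ is polynomially bounded, (3) and (4) give, for large $n$,
$$\frac{BN}{nL}\ge(320L)^{-(1+s)/(1-\varepsilon)}.$$
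Taking logarithms and using $s=o(\log n)$,
$$\log B\ge(1-\delta)\log n-s\log L-\frac{\varepsilon}{1-\varepsilon}(1+s)\log L-o(\log n).$$
Recall that $(1+s)\log L=O(\log n)$, and let $\delta,\varepsilon\downarrow0$. Theorem 1 and the trivial bound $B^*\ge1$ complete the proof. ∎

In particular, with $m=O(k)$ and $L=n^{o(1)}$, the network must exchange $n^{1-o(1)}$ bits. Neither further rounds nor unlimited local computation improves the exponent of Algorithm 1.

For comparison, the usual argument of revealing all but one active index gives the following bound. It also covers large $k$.

**Proposition 1.** *Let $n\ge11k$, $m\ge7\log(200L)$ and $\sigma^2\ge2\log(200L)$. Recovering $S$ with probability at least $1/2$ requires $B\ge\frac n{20}(200L)^{-1-5m/\sigma^2}$.*

*Proof:* See Appendix D. ∎

This is $n/\mathrm{polylog}(n)$ when the SNR is fixed, $m=O(k)$ and $L=\mathrm{polylog}(n)$. However, its exponent grows with the SNR. Theorem 2 shows that the true exponent of $L$ saturates at $m/k$, so the nodes gain nothing in the exponent by trying to cancel the interference.

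## V. Communication Limits for Polynomial-Time Protocols

If $\sigma=0$ and $m>k$, one node determines $S$ almost surely, and the conclusion of Theorem 2 fails. We now show what remains of it for efficient protocols.

A pair of Boolean sampling circuits is *far* if the total variation distance between their output laws is at least $2/3$, and *close* if it is at most $1/3$. Deciding between these cases is the Statistical Difference problem. We use two published results.

**Fact 1** ([16], [17]). *There are polynomial-size nondeterministic circuits that accept every close pair and reject every far pair.*

**Fact 2** ([18]). *There are polynomial-size circuits that map a Boolean formula to a list of Subset Sum instances with the following property. If the formula is unsatisfiable, no instance has a solution. Otherwise, some instance has exactly one solution.*

Fact 2 is the Valiant–Vazirani reduction, repeated and with its coins fixed, followed by the standard solution-preserving reductions to 3SAT and Subset Sum.

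### A. Worst-Case Sensing Matrices

Put $c_i=\sum_j(\phi_{ji}^Ty_j)^2/\|y_j\|^2$. Call a noiseless instance *doubly solvable* if it has the following two properties.

- **(P1)** At every node, $\Phi_jx=y_j$ has exactly one solution with at most $k$ nonzero entries. Its support is the same $k$-element set $S$ at all nodes.
- **(P2)** $\min_{i\in S}c_i>\frac54\max_{i\notin S}c_i$.

These are the two standard reasons why JSM-2 recovery succeeds. In the noiseless Gaussian model with $m=2k$, (P1) holds almost surely. Property (P2) holds with high probability once $L$ exceeds a constant multiple of $\log n$.

**Theorem 3.** *Fix $\theta\in(0,1/2)$. Let $k=\lfloor n^\theta\rfloor$, $m=2k$ and $16\log n\le L\le n^{O(1)}$. Consider doubly solvable instances whose entries are integers of magnitude at most $2^k$.*

1. *Some protocol recovers $S$ at cost $k\lceil\log_2n\rceil$.*
2. *Some polynomial-time protocol recovers $S$ at cost $O(nL\log n)$.*
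3. *If a randomized polynomial-time protocol of cost $o(n/k)$ recovers $S$ with probability at least $2/3$ on every such instance, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof:* See Appendix E. ∎

The last conclusion would collapse the polynomial hierarchy [19]. Since $\theta$ can be arbitrarily small, requiring polynomial time raises the communication by almost a full factor of $n$. This happens although a fusion center solves the problem by thresholding.

### B. Gaussian Sensing Matrices

A protocol running in time $T$ is understood to read its inputs to at most $T$ bits.

**Theorem 4.** *Let $\sigma\ge0$ be rational and $k\le N\le n/10$. Suppose a protocol with running time $T$ and cost $B$ outputs an element of $S$ with probability at least $1/2$. Then a randomized algorithm, running in time polynomial in $T,n,m,L$ and the length of $\sigma$, maps one observation $(D,y)$ to a pair of sampling circuits such that*

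- *under $\mathsf P_N$, the pair is far with probability at least $1/(100L)$;*
- *under $\mathsf Q_N$, the pair is close with probability at least $1-100BN/(nL)$.*

*Proof:* See Appendix F. ∎

Assume (C1) and (C2), with $m$ polynomially bounded. Repeating the calculation in Theorem 2 gives an alternative that is valid at every noise level. Either polynomial-time protocols cost $n^{1-\alpha-o(1)}$, or (4) is violated for some $\delta,\varepsilon>0$ by a polynomial-time test with one Statistical Difference query.

For instance, take $m=O(k)$ and $L=n^{o(1)}$. A polynomial saving in communication would let one node detect a $k$-sparse signal from $O(k)$ measurements, with power $n^{-o(1)}$ and polynomially small false alarm probability.

There is evidence that sparse regression is hard in this regime for ordinary algorithms and discrete coefficient priors [20], [21]. Hardness for Gaussian coefficients in the presence of a Statistical Difference oracle is a further assumption, which we do not prove. Theorem 4 itself is an unconditional reduction.

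## VI. Conclusions

We determined the communication exponent of Gaussian JSM-2 recovery and showed that screening and voting attains it. A network of subpolynomial size with $O(k)$ noisy measurements per node must exchange nearly $n$ bits. Algorithms such as CB-DSBL therefore cannot avoid a nearly linear dependence on the dimension in this regime. When the noise vanishes, the statistical obstruction disappears, but a computational one remains in the worst case.

Two questions are left open. One is the exact exponent for polynomial sparsity. The other is whether the noiseless Gaussian case follows from ordinary average-case hardness.

## Appendix

We use two Gaussian facts throughout.

First, let $y=Dx+w$ with $x$ fixed. Put $\nu=\|x\|^2+\sigma^2$, $g=y/\sqrt\nu$ and $v=x/\sqrt\nu$. Then $g\sim\mathcal N(0,I_m)$. Given $g$, the rows of $D$ are independent, and row $l$ has law
$$\mathcal N(g_lv,\ I-vv^T).\tag{5}$$
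We denote this conditional law of $D$ by $\mathcal M(g,v)$.

Second, let $\xi\sim\mathcal N(0,I_m)$, $\rho^2\le1/2$, $p>1$ and $0\le f\le1$. For fixed $g$,
$$\mathbb Ef\big(\rho g+\sqrt{1-\rho^2}\,\xi\big)\le(\mathbb Ef(\xi))^{1-1/p}\exp\Big(\tfrac{p-1}2\rho^2\big(\|g\|^2+m\rho^2\big)\Big).\tag{6}$$
Indeed, the Rényi divergence of order $p$ between the two laws is
$$\frac{p\rho^2\|g\|^2}{2(1+(p-1)\rho^2)}-\frac m2\log(1-\rho^2)-\frac{m\log(1+(p-1)\rho^2)}{2(p-1)}\le\frac p2\rho^2\big(\|g\|^2+m\rho^2\big).$$
Here we used $-\log(1-u)\le u+u^2$ on $[0,1/2]$ and $\log(1+u)\ge u-u^2/2$ for $u\geq0$. Hölder's inequality gives (6).

### A. Proof of Theorem 1

For fixed $i$, the scores are independent across nodes. For $i\notin S$ they are standard normal. For $i\in S$, (5) gives
$$z=\frac{\|g\|}{\sqrt\nu}\,x_i+\sqrt{1-v_i^2}\,\xi,\tag{7}$$
where $\xi\sim\mathcal N(0,1)$ is independent of $(g,x)$.

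*Screening.* Fix a small $\eta>0$. By (C1) and chi-square tail bounds, $\|g\|^2/\nu\ge(1-\eta)s$ and $v_i^2\le\eta$, except with negligible probability. On this event, $x_i,\xi\ge0$ implies $z\ge\sqrt{1-\eta}\,(\sqrt s\,x_i+\xi)$.

Let $\bar F$ be the standard normal tail. Choose $\gamma$ with $\bar F(\gamma)=5\log k/L$, and set $\lambda=\gamma\sqrt{(1-\eta)(1+s)}$. For $i\in S$ and large $n$,
$$\Pr(|z|>\lambda)\ge\tfrac14\Pr\big(\sqrt s|x_i|+|\xi|>\gamma\sqrt{1+s}\big)-n^{-\omega(1)}\ge\tfrac12\bar F(\gamma)-n^{-\omega(1)}\ge\frac{2\log k}L.$$
Thus every index of $S$ crosses the threshold at some node, with probability at least $1-1/k$.

Since $\bar F(\gamma)\to0$, we have $\gamma^2/2=(1-o(1))\log(1/\bar F(\gamma))$. An inactive score therefore crosses the threshold with probability at most
$$e^{-\lambda^2/2}\le p_0:=(5\log k/L)^{(1-2\eta)(1+s)}.$$
Take $M=\lceil(k+nLp_0)\log n\rceil$. By Markov's inequality, the protocol aborts with probability $o(1)$. By (C2),
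$$M\le n^{\max\{1-\alpha,0\}+O(\eta)+o(1)}.$$

*Voting.* By (7), an active score divided by $\sqrt{1+s}$ converges in law to $\mathcal N(0,1)$. Since $s\ge s_0$, the probability of $|z|>1$ on $S$ exceeds its value off $S$ by at least a positive constant. Place $p_*$ in the middle of this gap, and take $L_0=\lceil C\log n\rceil\le L$ with $C$ large. Hoeffding's inequality and a union bound show that the vote would classify all $n$ indices correctly with probability $1-o(1)$.

A transcript is specified by at most $M+1$ pairs (node, index) and $ML_0$ votes. The cost is thus $O(M\log n)$. Let $\eta\to0$ slowly. ∎

### B. Proof of Lemma 1

(a) Condition on $\omega$. Since the $Z_j^b$ are independent,
$$\sum_{j,b}I(\Pi;Z_j^b)\le I\big(\Pi;(Z_j^b)_{j,b}\big)\le B\log2.$$
Apply $H^2\le\mathrm{KL}/2$ and divide by $t$.

(b) Condition on $\omega,b,S,z_1,\dots,z_L$. For a set $A$ of nodes, let $P_A$ be the transcript law when exactly the nodes in $A$ are overwritten. We first recall the proof from [10] that
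$$H^2(P_\emptyset,P_{\{1,\dots,L\}})\le4\sum_jH^2(P_\emptyset,P_{\{j\}}).\tag{8}$$

The probability of a transcript is a product with one factor per node. For disjoint $A,A'$, this gives $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise, so $H^2(P_A,P_{A'})=H^2(P_\emptyset,P_{A\cup A'})$.

Add idle nodes to make $L$ a power of two. Let $u_d$ be the average of $H^2(P_\emptyset,P_A)$ over sets of size $d$. Partition the nodes at random into $r=L/d\geq2$ sets of size $d$. The square roots $\psi_1,\dots,\psi_r$ of their transcript laws satisfy
$$\sum_{a<a'}\|\psi_a-\psi_{a'}\|^2\le r\sum_a\big\|\psi_a-\sqrt{P_\emptyset}\big\|^2.$$
Taking expectations gives $u_{2d}\le2u_d/(1-1/r)$. Iterating, and using $\prod_{l\ge1}(1-2^{-l})>1/4$, proves (8).

Now average (8) over the conditioning. Its left side becomes the squared Hellinger distance between the two joint laws compared in the lemma. By data processing with the given event, this is at least
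$$1-\sqrt{\tfrac12\cdot\tfrac1{10}}-\sqrt{\tfrac12\cdot\tfrac9{10}}>\tfrac1{10}.\qquad∎$$

### C. Proof of Lemma 3

We treat the few large coefficients by (6). We then show that the remaining coefficients contribute a likelihood ratio whose fixed moments are all bounded. Conditional second moments of this kind appear in [15]. Higher moments are needed here to preserve the exponent.

*Step 1: Typical events.* Fix $\eta\in(0,1/10)$ and an integer $r\ge2$. Write the nonzero coefficients as $Ru/\|u\|$, where $R^2\sim\chi_k^2$ and $u\sim\mathcal N(0,I_k)$ are independent. They occupy uniformly random distinct positions. The vector $y=\sqrt{R^2+\sigma^2}\,g$ is independent of $u$ and of the positions.

Let $\tau=\sqrt{(\log k)(\log n)/s}$. By (C2), $\tau/\log k\to\infty$ and $s\tau=o(\log n)$. Call coefficient $l$ *large* if $u_l^2>\tau$, and let $U$ be the sum of $u_l^2$ over the large coefficients. For large $n$,
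$$\mathbb Ee^{(1-\eta)U/2}\le\big(1+\eta^{-1/2}e^{-\eta\tau/2}\big)^k\le2.\tag{9}$$

Let $\mathcal G$ be the event that all of the following hold:

- $|R^2-k|\le\eta k$, $\ \|u\|^2\ge(1-\eta)k$ and $\|g\|^2\le(1+\eta)m$;
- $U\le\eta k$;
- every set of at most $ck$ indices has $\sum u_l^2\le k/(4r^2)$.

For a small constant $c=c(r)>0$, the complement of $\mathcal G$ is negligible. The first item follows from chi-square tails and the second from (9). By a union bound and a Chernoff bound, the third fails with probability at most $(e/c)^{ck}2^{ck/2}e^{-k/(16r^2)}$.

On $\mathcal G$, the entry of $v$ that carries coefficient $l$ has square at most
$$\frac{1+\eta}{(1-\eta)^2}\cdot\frac{u_l^2}{k+\sigma^2}\le\frac{(1+4\eta)u_l^2}{k+\sigma^2}.\tag{10}$$
Let $v_+$ be the part of $v$ formed by the large coefficients, and put $\rho=\|v_+\|$. Then $\rho^2\le1.4\eta$ and $m\rho^2\le(1+4\eta)sU$.

*Step 2: Large coefficients.* Let $q(y)$ be the mean of $f(D,y)$ over a standard Gaussian matrix $D$. The law $\mathcal M(g,v_+)$ differs from the standard one only in the component $Dv_+/\rho$. Put
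$$s'=\frac{(1+4\eta)(1+3\eta)}{1-\eta}\,s.$$
On $\mathcal G$, inequality (6) with $p=1+1/s'$ gives
$$\mathbb E_{\mathcal M(g,v_+)}f\le q(y)^{1/(1+s')}e^{(1-\eta)U/2}.\tag{11}$$
This also holds when $\rho=0$.

*Step 3: Remaining coefficients.* Condition on $R,u,g$, on the positions of the large coefficients, and on their columns. Define
$$g'=\frac{g-Dv_+}{\sqrt{1-\rho^2}},\qquad v'=\frac{v-v_+}{\sqrt{1-\rho^2}}.$$
The positions of $v'$ are still uniform among the unused columns. Given these positions, the unused columns have law $\mathcal M(g',v')$. Unconditionally $g'\sim\mathcal N(0,I_m)$, so $\|g'\|^2\le2m$ except with negligible probability. Assume this bound and $\mathcal G$.

Let $\Lambda$ be the likelihood ratio of the unused columns with respect to standard Gaussian columns. By Bayes' rule, it is the average over positions of
$$\frac{\mathcal N\big(g';\,Dv',\,(1-\|v'\|^2)I\big)}{\mathcal N(g';\,0,\,I)}.$$
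Take $r$ independent placements $v^1,\dots,v^r$ of $v'$. Let $V$ be their Gram matrix plus $(1-\|v'\|^2)I_r$, so that $V$ has unit diagonal. Integrating over $D$ row by row gives
$$\mathbb E_0\Lambda^r=\mathbb E\Big[\det(V)^{-m/2}\exp\Big(\tfrac12\|g'\|^2\big(r-\mathbf 1^TV^{-1}\mathbf 1\big)\Big)\Big],\tag{12}$$
where $\mathbb E_0$ refers to standard Gaussian columns.

Put $\Delta=\sum_{a\ne a'}|V_{aa'}|$. Since $V^{-1}\succeq2I-V$, the exponential in (12) is at most $e^{m\Delta}$.

Let $K$ be the sum of the sizes of the $r$ supports minus the size of their union. Any two supports share at most $K$ positions. By (10), the squared entries of $v'$ are at most $2u_l^2/(k+\sigma^2)$, with $u_l^2\le\tau$. Therefore $m\Delta\le2r^2s\tau K$. For the determinant there are two cases.

- If $K\le ck$, Cauchy–Schwarz and the last item of $\mathcal G$ give $|V_{aa'}|\le1/(2r^2)$ for $a\neq a'$, so $\Delta\le1/2$. Since $\operatorname{tr}(V-I)=0$, we get $-\log\det V\le\|V-I\|_F^2\le\Delta$.
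- If $K>ck$, we use $V\succeq(1-\|v'\|^2)I\succeq(1+2k/\sigma^2)^{-1}I$. This gives $-\log\det V\le2r\log(1+k/\sigma^2)\cdot K/(ck)$.

In both cases the integrand of (12) is at most $e^{\zeta K}$, where
$$\zeta=3r^2s\tau+\frac{rm}{ck}\log(1+k/\sigma^2).$$
By the choice of $\tau$ and by (C3), $\zeta=o(\log n)$.

Draw the positions of the $r$ placements one at a time. Each draw hits a previously used position with conditional probability at most $rk/(N-k)$, and $K$ counts these hits. Since $k^2e^\zeta=n^{o(1)}$, for large $n$,
$$\mathbb E_0\Lambda^r\le\Big(1+\frac{rk\,e^\zeta}{N-k}\Big)^{rk}\le2.$$
By Hölder's inequality, the conditional mean of $f$ under $\mathsf P_N$ is at most $2(\mathbb E_0f)^{1-1/r}$.

*Step 4: Averaging.* Given $(g,v)$, the columns of the large coefficients have the same law under $\mathsf P_N$ as under $\mathcal M(g,v_+)$. Averaging $\mathbb E_0f$ over them therefore gives the left side of (11). Jensen's inequality, (9), and the independence of $U$ and $y$ now yield
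$$\mathbb E_{\mathsf P_N}f\le2\Big(\mathbb E\big[q(y)^{\frac1{1+s'}}e^{(1-\eta)U/2}\big]\Big)^{1-1/r}+n^{-\omega(1)}\le4\big(\mathbb E_{\mathsf Q_N}f\big)^{\frac{1-1/r}{1+s'}}+n^{-\omega(1)}.$$
For small $\eta$ and large $r$, depending only on $\varepsilon$, the last exponent is at least $(1-\varepsilon)/(1+s)$. ∎

### D. Proof of Proposition 1

Draw $S$ uniformly and in random order. Let $\omega$ contain the public coins, the first $k-1$ indices and their columns, all coefficient values, and all $y_j$. The slots are the other $t=n-k+1$ columns, which are standard Gaussian in the reference experiment. The planted slot $b$ is the last index of $S$.

We may assume that the output has size $k$. For a fresh transcript it contains $b$ with probability at most $k/t\le1/10$, so Lemma 1(b) applies.

Let $a_j$ be the last coefficient at node $j$. Let $g_j$ be the residual of $y_j$ after removing the known columns, normalized to unit variance. By (5), the planted column has law $\mathcal N(\rho_jg_j,(1-\rho_j^2)I)$, where $\rho_j=a_j/\sqrt{a_j^2+\sigma^2}$.

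Except with probability $1/(100L)$, we have $a_j^2\le2\log(200L)$ and $\|g_j\|^2\le2m$. In that case $\rho_j^2\le1/2$. Inequality (6) with $p=2$, Cauchy–Schwarz and Lemma 1(a) give
$$\frac1{40}-\frac1{100}\le\Big(\frac{LB}{2t}\,(200L)^{5m/\sigma^2}\Big)^{1/2}.$$
Rearrange, using $t\ge0.9n$. ∎

### E. Proof of Theorem 3

For part 1, one node searches all supports and announces the result, which is correct by (P1).

For part 2, each node rounds each of its $n$ summands of the $c_i$ down to a power of $1.1$ and broadcasts it. A summand is zero or lies between $2^{-O(k)}$ and $2^{O(k)}$, so this takes $O(\log n)$ bits. By (P2), the $k$ largest rounded sums identify $S$.

We now prove part 3.

*Step 1: Encoding Subset Sum.* An instance $I$ consists of integers $a_1,\dots,a_k,W\in[0,2^k)$. A solution is a vector $e\in\{0,1\}^k$ with $\sum_le_la_l=W$. Smaller instances can be padded with items larger than $W$.

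Let $t=\lfloor n/(4k)\rfloor$. For an instance placed in slot $b\le t$, create one *working column* for each pair $(l,e)\in\{1,\dots,k\}\times\{0,1\}$. Its entries are

- $1$ in row $l$;
- $b$ in row $k+l$ if $l<k$, and $-b$ in row $k+l-1$ if $l>1$;
- $ea_l-W\mathbf 1\{l=1\}$ in row $2k$;
- zero elsewhere.

Add $2k$ zero columns to complete the block. Given instances $I_1,\dots,I_t$, concatenate their blocks and pad with zero columns to width $n$. Let $y$ have ones in its first $k$ rows and zeros elsewhere.

Consider a solution of the resulting linear system with at most $k$ nonzero entries. The first $k$ rows force it to use exactly one working column for each $l$, with coefficient one. The next $k-1$ rows force these columns to lie in a single block. The last row says that they solve the instance in that block. Thus the $k$-sparse solutions correspond bijectively to the solutions of the individual instances.

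*Step 2: The reference experiment.* Every node receives $y$ and this matrix, with the columns of block $b$ rearranged by an independent uniform permutation $Z_j^b$. The context $\omega$ consists of the public coins. Define
$$J_b(I_1,\dots,I_t)=\sum_j\mathbb E\,h_j(\omega,b,Z_j^b).$$
By Lemma 1(a), every tuple of instances satisfies
$$\frac1t\sum_bJ_b\le\frac B{2t}.\tag{13}$$

*Step 3: A uniquely solvable instance makes $J_b$ large.* Suppose $I_b$ has exactly one solution and the other instances have none. Choose $S$ uniformly among the $k$-subsets of block $b$. Given $S$, let $z_1,\dots,z_L$ be independent uniform permutations, conditioned on moving the solution's columns onto $S$. Each $z_j$ is marginally uniform.

The resulting network instance satisfies (P1). The number $kc_i$ counts the nodes at which position $i$ holds a working column. This count is $L$ on $S$. Off $S$, it is binomial with success probability at most $1/2$. By Hoeffding's inequality, all counts off $S$ are at most $3L/4$, except with probability $ne^{-L/8}\le1/n$. In that case (P2) holds.

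The protocol therefore outputs $S$ with probability at least $1/2$ for large $n$. A fresh reference transcript does so with probability at most $\binom{4k}k^{-1}\le1/10$. The proof of Lemma 1(b) applies unchanged to a fixed slot. Since each $z_j$ has the same law as $Z_j^b$, it gives
$$J_b\ge1/40.\tag{14}$$

*Step 4: A small $J_b$ can be certified.* Consider two samplers. Both pick a uniform node $j$ and run the reference experiment. The first outputs $(j,\omega,Z_j^b,\Pi)$. The second outputs the same tuple with $Z_j^b$ replaced by an independent permutation.

Both samplers run in polynomial time, and neither needs a solution of any instance. Their squared Hellinger distance is $J_b/L$. Take $80L$ independent copies of each. By (1), the total variation distance is at least $0.86$ if $J_b\ge1/40$, and at most $0.32$ if $J_b\le1/1600$. Sampling with fair bits changes these distances by an exponentially small amount, so the pair is far or close, respectively.

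*Step 5: Covering the unsolvable instances.* Since $B=o(n/k)$, we have $B/t\le1/1600$ for large $n$. Let $\mathcal U$ be any nonempty set of unsolvable instances. Draw $I_1,\dots,I_t$ independently and uniformly from $\mathcal U$, and draw $b$ uniformly. By (13) and Markov's inequality, $J_b\le1/1600$ with probability at least $1/2$.

Hence some fixed choice of $b$ and $(I_{b'})_{b'\ne b}$ gives $J_b\le1/1600$ for at least half of the instances $I_b\in\mathcal U$. Record this choice, remove those instances, and repeat. Starting from all unsolvable instances, at most $k(k+1)+1$ records cover them all. The records form advice of polynomial length.

Given an instance $I$, a nondeterministic circuit guesses a record, inserts $I$ into its empty slot, and applies Fact 1 to the pair from Step 4. Every unsolvable $I$ is accepted for some record. By (14), a uniquely solvable $I$ is rejected for every record.

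Every large $k$ arises from some $n=k^{O(1)}$, so these circuits have polynomial size. Applying them to all the instances in the list of Fact 2 certifies unsatisfiability. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

### F. Proof of Theorem 4

Given $(D,y)$, draw $j$, $b$, the public coins and $(y_l)_{l\ne j}$ as in Lemma 2, and set $y_j=y$. Write $h=h_j(\omega,b,D)$. Its conditional mean given $(D,y)$ is the function $f(D,y)$ of that lemma.

Draw $a$ uniformly from $\{1/A,2/A,\dots,1\}$, where $A=80L$, and let $r=\lceil2/a\rceil\le3/a$. Output circuits that sample $r$ independent transcripts from $P_\omega$ and from $P_\omega^{j,b,D}$, respectively. Each circuit only draws independent Gaussian entries and simulates the protocol.

By (1), the total variation distance is at least $0.86$ when $h\ge a$, and at most $0.32$ when $h\le a/60$. For fixed $h$, we have $\Pr(a\le h)\ge h-1/A$ and $\Pr(a<60h)\le60h$. By (3), the pair is therefore far with probability at least $1/(80L)$ under $\mathsf P_N$. It fails to be close with probability at most $60BN/(nL)$ under $\mathsf Q_N$.

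The protocol reads only $T$ bits of each input. The rounded variables can be sampled in polynomial time with exponentially small error in total variation. The slack in the stated constants absorbs this error. ∎
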